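\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\ones}{\mathbf{1}_n^{\otimes 2}}

\title{Activation Schedules at the EOC:\\ Optimal Conditioning of the NTK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the nonlinearity of an infinitely wide $l$-layer Multilayer Perceptron (MLP) at the Edge Of Chaos (EOC) should be distributed over its layers to minimize the condition number of its Neural Tangent Kernel (NTK). If all layers share a nonlinear activation $\phi(s)=as+b|s|$, then the condition number over $n$ unit vectors in $\R^{m_0}$ converges to $1+\frac n3$ as $l$ grows, regardless of $(a,b)$. We show that this barrier disappears when each layer has its own $(a,b)$. For every dataset with an acute pair and no parallel pair, the optimal condition number is $1+\Theta(l^{-3/4})$. This rate is attained by MLPs that are linear except for $\Theta(l^{1/4})$ absolute value layers next to the output. For data with nonnegative cosines, we prove that networks of this shape are nearly optimal at every finite depth, and we determine the minimal largest eigenvalue and its minimizers asymptotically. When the dataset grows as well, we prove for $l\geq m_0$ the lower bound $\Omega(1+n m_0^{-1/4}l^{-3/4})$ for all datasets and all choices of activations, and match it for high-dimensional random data.
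\end{abstract}

\section{Introduction}\label{introduction}

The NTK of \citet{Jacotetal2018} is the Gram kernel of the gradients of a neural network with respect to its parameters. For an MLP in the infinitely wide limit, it is deterministic and stays fixed during training. The condition number of the NTK matrix over a dataset then governs the number of steps that gradient descent needs to fit arbitrary targets.

Depth affects this matrix in a way that depends on the initialization. At the EOC \citep{Pooleetal2016,Schoenholzetal2017,Hayouetal2019}, gradients neither vanish nor explode. For the ReLU, the NTK entry of two nonparallel unit vectors is then asymptotically a quarter of a diagonal entry, so that the condition number over $n$ points tends to $1+\frac n3$ \citep{Xiaoetal2020,Huangetal2020,Hayouetal2022}. \citet{Terjeketal2025a} studied the $(a,b)$-ReLUs $\phi(s)=as+b|s|$ through the inverse cosine distances of the activations. They found the same limit whenever $\Delta_\phi=\frac{b^2}{a^2+b^2}$ is positive, with the best convergence bound for the absolute value ($\Delta_\phi=1$). The training bounds of \citet{Guoetal2024} also favor the absolute value, and \citet{Liuetal2025} showed that ReLU layers improve conditioning over linear ones. Kernel shaping \citep{Martensetal2021,Zhangetal2022} tunes the activation to the total depth, but again uses the same one throughout an MLP. Condition numbers tending to $1$ were obtained by \citet{Agarwaletal2021} with centered and normalized activations, which put the network in the chaotic phase, where gradients grow exponentially with depth.

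Our starting point is that each $(a,b)$-ReLU layer can be placed at the EOC independently of the others. An MLP at the EOC may thus use any sequence $\Delta_1,\cdots,\Delta_{l-1}\in[0,1]$ of nonlinearities, which we call a schedule, and we ask which schedule is best conditioned. We are not aware of earlier work on this question. The results above suggest the absolute value everywhere, but this is worse than the optimum by a factor of order $n$.

In Proposition~\ref{prop:cubic}, we show that inverse cosine distances essentially record only the sum of the $\Delta_k$, whereas the NTK also records their order. In Proposition~\ref{prop:rounding}, we prove an exact inequality stating that, for a given sum, absolute values decorrelate the gradients of positively correlated inputs the most. These results point to the step schedules, consisting of linear layers followed by absolute values. Theorem~\ref{thm:finite} compares them with arbitrary schedules at finite depth. Theorem~\ref{thm:rate} gives the optimal rate $l^{-3/4}$ for a fixed dataset. Theorem~\ref{thm:joint} gives the joint dependence on $n$, $m_0$ and $l$, showing that depth of order $n^{4/3}m_0^{-1/3}$ is necessary and sufficient for a bounded condition number over high-dimensional random data.

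After summarizing our contributions in \S~\ref{contributions}, we fix notation in \S~\ref{preliminaries}. All statements and proofs are in \S~\ref{schedules}, and \S~\ref{limitations} describes what remains open.

\subsection{Contributions}\label{contributions}
For MLPs at the EOC with layerwise $(a,b)$-ReLUs, we provide
\begin{itemize}
\item an approximation of the NTK entries that is uniform over all schedules,
\item a comparison of every schedule with a step schedule at finite depth,
\item the optimal condition number $1+\Theta(l^{-3/4})$ for a fixed dataset and
\item a lower bound in terms of $n$, $m_0$ and $l$ that holds for all datasets and is tight for random ones.
\end{itemize}

\section{Preliminaries}\label{preliminaries}

We write $\N=\{0,1,\cdots\}$ and $[i:j]=\{i,\cdots,j\}$. The $n\times n$ identity and all-ones matrices are $\Id_n$ and $\ones$. A symmetric matrix $A$ has eigenvalues $\lambda_1(A)\geq\cdots\geq\lambda_n(A)$ and operator norm $\Vert A\Vert$. If it is positive semidefinite, its condition number is $\kappa(A)=\lambda_1(A)/\lambda_n(A)\in[1,\infty]$. If it has nonnegative entries, then by the Perron-Frobenius theorem $\lambda_1(A)=\Vert A\Vert$ is nondecreasing in the entries, and strictly increasing when the off-diagonal entries are positive.

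A dataset consists of $n\geq2$ unit vectors $x_1,\cdots,x_n\in\R^{m_0}$, no two of which are parallel. Its cosine matrix $R=[\langle x_{i_1},x_{i_2}\rangle]$ therefore has off-diagonal entries in $(-1,1)$, which we call its cosines. We denote by $f[R]$ the entrywise application of a function $f$ and by $R^{\odot j}$ the $j$th entrywise power, which is positive semidefinite by the Schur product theorem. Let $\mathcal P$ be the class of power series with nonnegative coefficients summing to $1$. It is closed under products, compositions and convex combinations.

The notations $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide positive absolute constants, valid for all admissible values of the parameters. A subscript, as in $O_\rho(\cdot)$, lists what the constants may depend on.

\section{Activation Schedules at the EOC}\label{schedules}

Consider an MLP with $l\geq2$ layers and no biases, whose $k$th activation is $\phi_k(s)=a_ks+b_k|s|$ with $(a_k,b_k)\neq(0,0)$. It is at the EOC if the weights following $\phi_k$ are scaled by $(a_k^2+b_k^2)^{-1/2}$. In the infinitely wide limit, this layer acts on cosines by a map that depends only on $\Delta_k=\frac{b_k^2}{a_k^2+b_k^2}$. We recall its form from \citet[Propositions~9 and~11]{Terjeketal2025a}. Throughout, $c=\frac{4}{3\pi}$.

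\begin{proposition}[Cosine maps, \citealp{Terjeketal2025a}]\label{prop:known}~\\
A layer with nonlinearity $\delta\in[0,1]$ maps the cosine $\rho\in[-1,1]$ to
\[
\varrho_\delta(\rho)=\rho+\delta v(\rho),\quad\text{where}\quad v(\rho)=\frac2\pi\left(\sqrt{1-\rho^2}-\rho\arccos\rho\right),
\]
and the normalized inner product of the activation derivatives is $\varrho_\delta'(\rho)=1-\delta\frac2\pi\arccos\rho$. In terms of the inverse cosine distance $w=(\frac{1-\rho}{2})^{-1/2}$, we have
\[
\frac{v(\rho)}{1-\rho}=g(w)=\sum_{j\geq1}g_jw^{-j}\quad\text{and}\quad -v'(\rho)=\sum_{j\geq1}\frac{j+2}{2}g_jw^{-j}
\]
with $g_j\geq0$, $g_1=2c$ and $\sum_jg_j=1$.
\end{proposition}

Let $\alpha=\varrho_1$ be the cosine map of the absolute value. It is even, with $\alpha(0)=\frac2\pi$ and $\alpha'=\frac2\pi\arcsin$. Since $\varrho_\delta(\rho)=(1-\delta)\rho+\delta\alpha(\rho)$, both $\varrho_\delta$ and $\varrho_\delta'$ belong to $\mathcal P$. The recursion of \citet{Jacotetal2018}, which does not require the layers to share an activation \citep{Yang2020}, leads to the following definition.

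\begin{definition}[Schedules and their limiting NTKs]~\\
A schedule is a vector $\Delta\in[0,1]^{l-1}$. Its partial sums are $s_k=\sum_{i<k}\Delta_i$ for $k\in[1:l]$, and its total nonlinearity is $S=s_l$. As functions of $\rho\in[-1,1]$, define $\rho_1=\rho$,
\[
\rho_{k+1}=\varrho_{\Delta_k}(\rho_k),\qquad p_k=\varrho'_{\Delta_k}(\rho_k),\qquad F_k=\rho_k\prod_{i=k}^{l-1}p_i\qquad\text{and}\qquad u_\Delta=\sum_{k=1}^lF_k.
\]
Given a dataset, let $U_\Delta=u_\Delta[R]$ and $\kappa_l^\star=\inf_{\Delta\in[0,1]^{l-1}}\kappa(U_\Delta)$.
\end{definition}

The limiting NTK matrix is the Kronecker product of $\frac1nU_\Delta$ and the identity on the output space, so its condition number is $\kappa(U_\Delta)$. As $F_k\in\mathcal P$, the diagonal entries of $U_\Delta$ equal $l$, and hence $\lambda_n(U_\Delta)\leq l$. For $\rho\in[0,1]$, the $\rho_k$ are nondecreasing in $k$ and $p_k\in[0,1]$, so that
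\begin{equation}\label{eq:monotone}
0\leq F_1\leq\cdots\leq F_l\leq1.
\end{equation}

\begin{definition}[Step schedules]~\\
For $r\in[0:l-1]$, let $\Delta^{(r)}=(0,\cdots,0,1,\cdots,1)$ be the schedule with exactly $r$ ones.
\end{definition}

We begin by extending the propagation estimate of \citet[Proposition~13]{Terjeketal2025a} to all schedules, using their expansion of the inverse cosine distance map. Denote $\varepsilon(S)=\frac{\log(2+S)}{1+S}$.

\begin{proposition}[Cubic law]\label{prop:cubic}~\\
Given a schedule and $\rho\in[0,1)$, let $w_k=(\frac{1-\rho_k}{2})^{-1/2}$, $w=w_1$ and $\bar w_k=w+cs_k$. For all $k\in[1:l]$, we have
\begin{equation}\label{eq:propagation}
0\leq w_k-\bar w_k\leq O(\log(\bar w_k/w)),\qquad w_l-w_k\geq c(S-s_k),\qquad\prod_{i=k}^{l-1}p_i\leq\left(\frac{w_k}{w_l}\right)^3
\end{equation}
and
\begin{equation}\label{eq:cubic}
\left|F_k-\left(\frac{w+cs_k}{w+cS}\right)^3\right|\leq O(\varepsilon(S)).
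\end{equation}
Moreover, if $S>0$, then $|F_k-(s_k/S)^3|\leq O_\rho(\varepsilon(S))$ for every $\rho\in(-1,1)$.
\end{proposition}
\begin{proof}
We have $w_{k+1}=\omega_{\Delta_k}(w_k)$ with $\omega_\delta(w)=w(1-\delta g(w))^{-1/2}$. The binomial series gives $\omega_\delta(w)=w+c\delta+\sum_{j\geq1}d_j(\delta)w^{-j}$ for $w>1$. Each $d_j$ is a polynomial with nonnegative coefficients and no constant term, so $0\leq d_j(\delta)\leq\delta d_j(1)$. For $w\geq\sqrt2$, which corresponds to $\rho\geq0$, it follows that
\begin{equation}\label{eq:omega}
0\leq\omega_\delta(w)-w-c\delta\leq O(\delta w^{-1})\quad\text{and}\quad0\leq1-\omega_\delta'(w)\leq O(\delta w^{-2}).
\end{equation}
In particular, $w_k\geq\bar w_k$ and $w_l-w_k\geq c(S-s_k)$. As $\bar w_{i+1}=\bar w_i+c\Delta_i\leq2\bar w_i$, comparison with integrals gives
\begin{equation}\label{eq:sums}
\sum_{i<k}\Delta_i\bar w_i^{-1}\leq O(\log(\bar w_k/w))\quad\text{and}\quad\sum_{i\geq k}\Delta_i\bar w_i^{-2}\leq O(\bar w_k^{-1}).
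\end{equation}
The first sum bounds $w_k-\bar w_k$ as claimed, and so $w_k=\Theta(\bar w_k)$.

Differentiating $\varrho_\delta(1-2w^{-2})=1-2\omega_\delta(w)^{-2}$ gives $p_i=(w_i/w_{i+1})^3\omega'_{\Delta_i}(w_i)$. Hence $\omega'_{\Delta_i}(w_i)\in[0,1]$ and
\begin{equation}\label{eq:telescope}
\prod_{i=k}^{l-1}p_i=\left(\frac{w_k}{w_l}\right)^3\prod_{i=k}^{l-1}\omega'_{\Delta_i}(w_i),
\end{equation}
which completes \eqref{eq:propagation}. By \eqref{eq:omega} and \eqref{eq:sums}, the last product is at least $1-O(w_k^{-1})$, and so is $\rho_k=1-2w_k^{-2}$. Therefore $|F_k-(w_k/w_l)^3|\leq O(w_l^{-1})$. Since $w_l\geq\bar w_l\geq\Omega(1+S)$ and $w_k-\bar w_k\leq O(\log(2+S))$, we obtain \eqref{eq:cubic}. As $0\leq\bar w_k/\bar w_l-s_k/S\leq w/\bar w_l$, the last claim follows for $\rho\geq0$.

Now let $\rho<0$. We may assume that $S>3$, as $|F_k|\leq1$. Since $v\geq\frac2\pi$ on $[-1,0]$, there is a first index $k_0$ with $\rho_{k_0}\geq0$, and $s_{k_0}\leq\frac\pi2+1<3$. Furthermore, $\rho_{k_0}\leq\alpha(\rho_{k_0-1})\leq\alpha(\rho)<1$, so $w_{k_0}\leq O_\rho(1)$. For $k\geq k_0$, the claim follows by applying \eqref{eq:cubic} to $(\Delta_{k_0},\cdots,\Delta_{l-1})$ and $\rho_{k_0}$. For $k<k_0$, both $(s_k/S)^3$ and $|F_k|\leq\prod_{i\geq k_0}p_i$ are $O_\rho(S^{-3})$ by \eqref{eq:propagation}.
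\end{proof}

\begin{corollary}[Limiting condition numbers]\label{cor:limit}~\\
Fix a dataset. If a sequence of schedules satisfies $S\to\infty$ and $\frac1l\sum_{k=1}^l(s_k/S)^3\to q\in[0,1)$, then $\kappa(U_\Delta)\to1+\frac{q}{1-q}n$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:cubic}, $\frac1lU_\Delta$ converges to $(1-q)\Id_n+q\ones$.
\end{proof}

\begin{remark}[The order of the activations]~\\
A constant schedule has $q=\int_0^1s^3ds=\frac14$, which recovers the limit $1+\frac n3$. The ramp $\Delta_k=k/l$ has $q=\frac17$ and limit $1+\frac n6$. The same activations in reverse order give $q=\frac{16}{35}$ and limit $1+\frac{16}{19}n$.
\end{remark}

The error in \eqref{eq:cubic} is too large for optimizing over schedules, as it is incurred $l$ times. For the early layers we will use an exact inequality instead, involving the derivatives $P_r=(\alpha^{\circ r})'$ of the iterates of $\alpha$. On $[0,1]$, $P_r(\rho)$ is nondecreasing in $\rho$ and nonincreasing in $r\in\N$.

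\begin{proposition}[Decay of $P_r$]\label{prop:decay}~\\
For $\rho\in[0,1)$, the limit $G(\rho)=\lim_{r\to\infty}r^3\rho P_r(\rho)$ exists. If $\rho\in(0,1)$, then $G(\rho)>0$ and $P_r(\rho)=\Theta_\rho((1+r)^{-3})$. If $\rho\in[0,\frac12]$ and $r\geq1$, then $P_r(\rho)\leq O(\rho r^{-3})$.
\end{proposition}
\begin{proof}
Consider the schedule consisting of $r$ ones. We have $w_{r+1}/r\to c$ by \eqref{eq:propagation}, so \eqref{eq:telescope} gives $G(\rho)=\rho(w/c)^3\prod_{i\geq1}\omega_1'(w_i)$. For $\rho>0$, the factors are positive and $\sum_i(1-\omega_1'(w_i))<\infty$ by \eqref{eq:omega} and \eqref{eq:sums}, so $G(\rho)>0$. For the last claim, write $P_r(\rho)=\alpha'(\rho)P_{r-1}(\alpha(\rho))$ and use $\alpha'(\rho)\leq\rho$ and $\alpha(\rho)\leq\alpha(\frac12)<1$.
\end{proof}

The inequality rests on the following curvature bound, in which the value of the constant $\frac94$ matters.

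\begin{proposition}[Curvature of $\log P_r$]\label{prop:curvature}~\\
Let $L_r=\log P_r$. For all $r\in\N$ and $\rho\in(0,1)$, we have $(1-\rho)^2L_r''(\rho)\leq\frac94$.
\end{proposition}
\begin{proof}
Write $\rho=\cos\theta$ with $\theta\in(0,\frac\pi2)$, let $T=\tan\frac\theta2$, and set
\[
\beta=\frac{(1-\rho)\alpha''(\rho)}{\alpha'(\rho)}=\frac{T}{\frac\pi2-\theta},\qquad h=\frac{\rho}{1+\rho}=\frac{1-T^2}{2},
\]
\[
\chi=\frac{(1-\rho)\alpha'(\rho)}{1-\alpha(\rho)}\qquad\text{and}\qquad\eta=\frac{T(1-\cos\theta)}{\theta-\sin\theta}.
\]
From $1-\alpha(\rho)-(1-\rho)\alpha'(\rho)=\frac2\pi(\theta-\sin\theta)$ we get $\chi=\frac{\eta}{\eta+\beta}$, so that $\beta=(1-\chi)(\eta+\beta)$ and $\chi\beta=(1-\chi)\eta$. Let $X_r(\rho)=(1-\rho)L_r'(\rho)$ and $Y_r(\rho)=(1-\rho)^2L_r''(\rho)$. Differentiating $L_{r+1}=L_r\circ\alpha+\log\alpha'$ and using $\alpha'''(\rho)/\alpha''(\rho)=\frac{\rho}{1-\rho^2}$, we obtain
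\begin{align}
X_{r+1}(\rho)&=\chi X_r(\alpha(\rho))+(1-\chi)(\eta+\beta),\label{eq:X}\\
Y_{r+1}(\rho)&=\chi^2Y_r(\alpha(\rho))+(1-\chi)\left(\eta X_r(\alpha(\rho))+(\eta+\beta)(h-\beta)\right),\label{eq:Y}
\end{align}
with $X_0=Y_0=0$.

The numerator and the denominator of $\eta$ vanish at $\theta=0$, and the ratio of their derivatives is the increasing function $\frac{3+T^2}{2}$. By Cauchy's mean value theorem, $\eta=\frac32+\xi$ with $0\leq\xi\leq\frac12T^2$. Thus $h\leq\frac12-\xi$. By convexity $T\leq\frac2\pi\theta$, so $T(\frac\pi2-\theta)\leq\frac\pi8$ and $\xi\leq\frac{\pi}{16}\beta\leq\frac38\beta$.

If $\rho\geq\frac2\pi$, then $T^2=\frac{1-\rho}{1+\rho}\leq\frac{\pi-2}{\pi+2}<\frac29$ and $\frac\pi2-\theta\geq\arcsin\frac2\pi>\frac23$. Hence $\eta+\beta\leq\frac32+\frac19+\frac{\sqrt2}{2}<\frac73$. As $\alpha$ maps $(0,1)$ into $[\frac2\pi,1)$, induction with \eqref{eq:X} shows that $X_r\leq\frac73$ on $[\frac2\pi,1)$.

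For every $\rho\in(0,1)$, the last bracket in \eqref{eq:Y} is therefore at most
\begin{align*}
\eta\left(\tfrac73+h\right)-\eta\beta+h\beta-\beta^2
&\leq\left(\tfrac32+\xi\right)\left(\tfrac{17}{6}-\xi\right)-\beta-\beta^2
\leq\tfrac{17}{4}+\tfrac43\xi-\beta-\beta^2\\
&\leq\tfrac{17}{4}-\tfrac12\beta-\beta^2
=\tfrac92-\tfrac32\beta-\left(\beta-\tfrac12\right)^2
\leq\tfrac94(1+\chi),
\end{align*}
where the last step uses $1-\chi\leq\beta/\eta\leq\frac23\beta$. So $Y_r\leq\frac94$ implies $Y_{r+1}\leq\frac94\chi^2+\frac94(1-\chi^2)=\frac94$.
\end{proof}

We can now use the standard device of randomized rounding, replacing each layer with either the identity or the absolute value.

\begin{proposition}[Absolute values decorrelate gradients optimally]\label{prop:rounding}~\\
For every schedule and every $\rho\in[0,1]$, we have
\[
\prod_{k=1}^{l-1}p_k\geq P_{\lceil S\rceil}(\rho).
\]
\end{proposition}
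\begin{proof}
By continuity, it suffices to treat $\rho\in(0,1)$. Fix $r\in\N$ and let $\psi(\delta)=L_r(\varrho_\delta(\rho))+\log\varrho_\delta'(\rho)$ for $\delta\in[0,1]$. Abbreviating $g=g(w)$ and $v'=v'(\rho)$, Proposition~\ref{prop:known} gives $v(\rho)=(1-\rho)g$, $1-\varrho_\delta(\rho)=(1-\rho)(1-\delta g)$ and $\frac32g\leq|v'|<1$. By Proposition~\ref{prop:curvature},
\[
\psi''(\delta)\leq\left(\frac{\frac32g}{1-\delta g}\right)^2-\left(\frac{|v'|}{1-\delta|v'|}\right)^2\leq0.
\]
As $\psi(0)=L_r(\rho)$ and $\psi(1)=L_{r+1}(\rho)$, concavity yields
\begin{equation}\label{eq:concave}
L_r(\varrho_\delta(\rho))+\log\varrho_\delta'(\rho)\geq(1-\delta)L_r(\rho)+\delta L_{r+1}(\rho).
\end{equation}

Let $N_k$ be a sum of independent Bernoulli variables with means $\Delta_k,\cdots,\Delta_{l-1}$, so that $N_l=0$. Applying \eqref{eq:concave} at $\rho_k$ with $\delta=\Delta_k$ and $r=N_{k+1}$, we get $\log p_k\geq\E L_{N_k}(\rho_k)-\E L_{N_{k+1}}(\rho_{k+1})$. Summing over $k$ gives $\sum_k\log p_k\geq\E L_{N_1}(\rho)$. The increments $L_{r+1}(\rho)-L_r(\rho)=\log\alpha'(\alpha^{\circ r}(\rho))$ are negative and increasing in $r$, so the piecewise linear interpolation of $r\mapsto L_r(\rho)$ is convex and decreasing. Since $\E N_1=S$, Jensen's inequality gives $\E L_{N_1}(\rho)\geq L_{\lceil S\rceil}(\rho)$.
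\end{proof}

Using this inequality for the early layers and the cubic law for the late ones, we find that step schedules minimize all NTK entries with nonnegative cosines simultaneously, up to an error that does not depend on $l$.

\begin{proposition}[Step schedules minimize the entries of the NTK]\label{prop:entries}~\\
Given a schedule, let $r=\lceil S\rceil$. For $\rho\in[0,1)$, we have
\begin{equation}\label{eq:entries}
u_\Delta(\rho)\geq(l-r)\rho P_r(\rho)+\sum_{k=l-r+1}^l\left(\frac{w+cs_k}{w+cS}\right)^3-O(\log(2+r))
\end{equation}
and $u_{\Delta^{(r)}}(\rho)\leq u_\Delta(\rho)+O(\log(2+r))$. Furthermore,
\begin{equation}\label{eq:crude}
u_\Delta(\rho)\geq l\rho P_r(\rho)\quad\text{and}\quad u_\Delta(\rho)\geq u_\Delta(0)\geq\Omega(S).
\end{equation}
For $r\geq1$, the function $u_{\Delta^{(r)}}$ is even, and for $\rho\in[0,1)$ it satisfies
\begin{equation}\label{eq:step}
u_{\Delta^{(r)}}(\rho)\leq l\rho P_r(\rho)+r\quad\text{and}\quad\left|u_{\Delta^{(r)}}(\rho)-(l-r)\rho P_r(\rho)-\frac r4\right|\leq O_\rho(\log(2+r)).
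\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:monotone} and Proposition~\ref{prop:rounding}, $F_k\geq F_1\geq\rho P_r(\rho)$ for all $k$, which gives the first bound in \eqref{eq:crude}. Using this for $k\leq l-r$ and \eqref{eq:cubic} for the other $r$ terms gives \eqref{eq:entries}, since $r\varepsilon(S)\leq O(\log(2+r))$.

For $\Delta^{(r)}$ with $r\geq1$, the first $l-r$ terms equal the even function $\rho P_r(\rho)$, and the others are functions of $\alpha(\rho)$. By \eqref{eq:cubic}, the latter sum to $\sum_{j=1}^r(\frac{w+cj}{w+cr})^3$ up to an error $O(\log(2+r))$. This sum is $\frac r4+O_\rho(1)$, proving \eqref{eq:step}. For $\Delta$ itself, we have $s_{l-r+j}\geq S-(r-j)\geq j-1$, so that
\[
\frac{w+cs_{l-r+j}}{w+cS}\geq\frac{w+c(j-1)}{w+cr}.
\]
The sum in \eqref{eq:entries} is thus at least $\sum_{j=1}^r(\frac{w+cj}{w+cr})^3-1$, which gives the comparison of $u_{\Delta^{(r)}}$ and $u_\Delta$. For $r=0$, the two schedules coincide.

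Finally, $v\geq v(\frac12)>\frac15$ on $[0,\frac12]$ implies
\begin{equation}\label{eq:origin}
\rho_k(0)\geq\min\left\{\tfrac12,\tfrac15s_k\right\}.
\end{equation}
As $u_\Delta(0)\geq\rho_l(0)$, this proves $u_\Delta(0)\geq\Omega(S)$ for bounded $S$. For large $S$, we use $u_\Delta(0)\geq\frac r4-O(\log(2+r))$ instead.
\end{proof}

To bound the smallest eigenvalue, we apply Gershgorin's theorem to the entrywise powers in the series of the kernel, as in \citet{Nguyenetal2021}. Let $J$ be the smallest positive integer such that $\sum_{i_2\neq i_1}|R_{i_1,i_2}|^J\leq\frac12$ for all $i_1\in[1:n]$.

\begin{proposition}[The smallest eigenvalue]\label{prop:smallest}~\\
For every dataset and $r\in[1:l-1]$, we have $\lambda_n(U_{\Delta^{(r)}})\geq\Omega(l\min\{1,rJ^{-1/2}\})$. If the cosines are nonnegative and the largest one is $1-\gamma^2$ with $\gamma>0$, then $J\leq O(\gamma^{-2}\min\{m_0,\log n\})$, and every schedule satisfies $\lambda_n(U_\Delta)\leq O(l\min\{1,(1+S)\gamma\})$.
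\end{proposition}
\begin{proof}
Write $f=\frac1lu_\Delta=\sum_j\mu_j\rho^j\in\mathcal P$. For $\rho\in[0,1]$, \eqref{eq:monotone} gives
\begin{equation}\label{eq:modulus}
1-f(\rho)\leq1-F_1\leq1-\rho+\sum_k(1-p_k)\leq1-\rho+\frac2\pi S\arccos\rho\leq O\left((1+S)\sqrt{1-\rho}\right).
\end{equation}
The $2\times2$ principal submatrix of the closest pair has the eigenvalue $l(1-f(1-\gamma^2))$, so interlacing gives the upper bound on $\lambda_n(U_\Delta)$.

Now let $\Delta=\Delta^{(r)}$. At least $\frac l2$ indices $k$ satisfy $S-s_k\geq\frac r2$, and for these \eqref{eq:propagation} gives $1-F_k\geq\frac{w_l-w_k}{w_l}\geq\Omega(\frac{r}{w+r})$. Together with \eqref{eq:modulus}, this shows that $1-f(\rho)=\Theta(\min\{1,r\sqrt{1-\rho}\})$ on $[0,1]$. Put $I=\max\{J,r^2\}$. As $1-(1-I^{-1})^j\geq\frac{j}{2I}$ for $j<I$, we have
\[
\sum_{j<I}j\mu_j\leq2I\left(1-f(1-I^{-1})\right)\leq O(r\sqrt I).
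\]
For $A\geq1$, the bound $1-\rho^j\leq\min\{1,j(1-\rho)\}$ at $\rho=1-\frac1{AI}$ then yields
\[
\sum_{j\geq I}\mu_j\geq1-f\left(1-\frac{1}{AI}\right)-\frac{1}{AI}\sum_{j<I}j\mu_j\geq\left(\Omega(A^{-1/2})-O(A^{-1})\right)\frac{r}{\sqrt I}.
\]
This is $\Omega(\min\{1,rJ^{-1/2}\})$ for a large absolute constant $A$. By Gershgorin's theorem, $\lambda_n(R^{\odot j})\geq\frac12$ for $j\geq J$, so the lower bound follows from $U_\Delta=l\sum_j\mu_jR^{\odot j}$.

It remains to bound $J$. We have $0\leq R_{i_1,i_2}\leq\exp(-\frac12\Vert x_{i_1}-x_{i_2}\Vert^2)$, and the points are $\sqrt2\gamma$-separated. The off-diagonal row sums of $R^{\odot j}$ are thus at most $ne^{-j\gamma^2}$. By comparing volumes, at most $(2k+3)^{m_0}\leq5^{km_0}$ points lie within distance $(k+1)\sqrt2\gamma$ of a given one for $k\geq1$. The row sums are therefore also at most $\sum_{k\geq1}(5^{m_0}e^{-j\gamma^2})^k$. One of these bounds is at most $\frac12$ once $j\gamma^2\geq\min\{\log(2n),3m_0\}$.
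\end{proof}

Our first main result concerns any fixed depth. It states that one loses little by collecting all the nonlinearity of a network into absolute values at its end.

\begin{theorem}[Step schedules are nearly optimal at every depth]\label{thm:finite}~\\
For every dataset with nonnegative cosines, every depth $l$ and every schedule with $S\geq\frac12$, we have
\[
\kappa\left(U_{\Delta^{(\lceil S\rceil)}}\right)\leq O\left(\sqrt{\min\{m_0,\log n\}}\right)\kappa(U_\Delta).
\]
\end{theorem}
\begin{proof}
Let $r=\lceil S\rceil\leq2S$. By \eqref{eq:crude} and \eqref{eq:step}, $0\leq u_{\Delta^{(r)}}\leq u_\Delta+r\leq O(u_\Delta)$ on $[0,1]$. Hence $\lambda_1(U_{\Delta^{(r)}})\leq O(\lambda_1(U_\Delta))$. Since $1+S\leq2r$, Proposition~\ref{prop:smallest} gives $\lambda_n(U_\Delta)\leq O(\sqrt{\min\{m_0,\log n\}})\lambda_n(U_{\Delta^{(r)}})$.
\end{proof}

By \eqref{eq:step}, the linear layers of a step schedule contribute on the order of $lr^{-3}$ to an off-diagonal entry, while the absolute values contribute $\frac r4$. Balancing the two determines the optimal rate.

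\begin{theorem}[Optimal conditioning for a fixed dataset]\label{thm:rate}~\\
Fix a dataset with at least one positive cosine and let $l\to\infty$.
\begin{enumerate}
\item[(i)] We have $\kappa_l^\star=1+\Theta_R(l^{-3/4})$. This rate is attained by $\Delta^{(\lceil l^{1/4}\rceil)}$, and every sequence of schedules attaining it has $S$ of order $l^{1/4}$.
\item[(ii)] Suppose in addition that all cosines are nonnegative. For $t>0$, let $M(t)$ be the matrix with zero diagonal and off-diagonal entries $t^{-3}G(R_{i_1,i_2})+\frac t4$. Then $\lambda_1(M(t))$ attains its minimum $\Gamma>0$ at a unique $t_\star$, and
\[
\min_\Delta\lambda_1(U_\Delta)=l+(\Gamma+o(1))l^{1/4},\qquad\Gamma-o(1)\leq l^{3/4}(\kappa_l^\star-1)\leq2\Gamma+o(1).
\]
With $r_\star=\lceil t_\star l^{1/4}\rceil$, the schedules $\Delta=\Delta^{(r_\star)}$ satisfy $\lambda_1(U_\Delta)=l+(\Gamma+o(1))l^{1/4}$, and every sequence of schedules with this property satisfies
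\[
\sum_{k=1}^{l-1}\left|\Delta_k-\Delta_k^{(r_\star)}\right|=o(l^{1/4}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $r=\lceil l^{1/4}\rceil$, evenness, \eqref{eq:step} and Proposition~\ref{prop:decay} give $\Vert U_{\Delta^{(r)}}-l\Id_n\Vert\leq O_R(l^{1/4})$, which implies the upper bound. Conversely, let $\rho>0$ be a cosine of the dataset. For any schedule, interlacing, \eqref{eq:crude} and Proposition~\ref{prop:decay} give
\begin{equation}\label{eq:tradeoff}
l(\kappa(U_\Delta)-1)\geq\lambda_1(U_\Delta)-l\geq u_\Delta(\rho)\geq\Omega_\rho\left(l(1+S)^{-3}+S\right).
\end{equation}
The right side is always $\Omega_\rho(l^{1/4})$, and it is of this order only if $S$ is.

(ii) The entries of $M(t)$ are convex in $t$, at least one of them strictly. Since $\lambda_1$ is convex on symmetric matrices and strictly increasing in these entries, $\lambda_1(M(t))$ is strictly convex. It diverges as $t\to0$ and as $t\to\infty$, so $t_\star$ exists and is unique.

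By \eqref{eq:step} and Proposition~\ref{prop:decay}, $l^{-1/4}(U_{\Delta^{(r_\star)}}-l\Id_n)\to M(t_\star)$. As $\lambda_1(M(t_\star))=\Vert M(t_\star)\Vert=\Gamma$, this gives both upper bounds.

Now take any sequence of schedules for which $l^{-1/4}(\lambda_1(U_\Delta)-l)$ is bounded, and let $r=\lceil S\rceil$. By \eqref{eq:tradeoff}, every subsequence has a further subsequence along which $l^{-1/4}S\to t\in(0,\infty)$ and $s_{l-r}/S\to\tau\in[0,1]$. For $j\in[1:r]$, we have
\[
\frac{w+cs_{l-r+j}}{w+cS}\geq\frac{s_{l-r+j}}{S}\geq\max\left\{\frac{s_{l-r}}{S},\frac{j-1}{r}\right\}.
\]
Since $\int_0^1\max\{\tau,s\}^3ds=\frac14+\frac34\tau^4$, \eqref{eq:entries} and the monotonicity of $\lambda_1$ in the entries imply that along this subsequence
\[
\liminf l^{-1/4}(\lambda_1(U_\Delta)-l)\geq\lambda_1\left(M(t)+\tfrac34t\tau^4(\ones-\Id_n)\right)\geq\Gamma.
\]
This proves the lower bound on $\lambda_1$, and hence the one on $\kappa_l^\star$, as $\lambda_n(U_\Delta)\leq l$. The last inequality is strict unless $t=t_\star$ and $\tau=0$. An asymptotically optimal sequence thus has $|r-r_\star|=o(l^{1/4})$ and $s_{l-r}=o(l^{1/4})$. The final claim follows from $\sum_k|\Delta_k-\Delta_k^{(r)}|=2s_{l-r}+r-S$.
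\end{proof}

The constants in Theorem~\ref{thm:rate} depend on the dataset. Our last result makes the dependence on its size and dimension explicit. The lower bound reads off large eigenvalues from the first few coefficients of the kernel, in the spirit of \citet{Murrayetal2023}.

\begin{theorem}[Optimal conditioning in terms of $n$, $m_0$ and $l$]\label{thm:joint}~\\
Let $l\geq m_0$.
\begin{enumerate}
\item[(i)] For every dataset, $\kappa_l^\star\geq\Omega(1+nm_0^{-1/4}l^{-3/4})$.
\item[(ii)] Suppose that all cosines lie in $[-\frac12,\frac12]$ and that $\sum_{i_2\neq i_1}R_{i_1,i_2}^2\leq Bn/m_0$ for all $i_1$ and some $B\geq1$. Then $r=\lfloor(l/m_0)^{1/4}\rfloor$ gives
\[
\kappa(U_{\Delta^{(r)}})\leq1+O\left(B\sqrt J\,nm_0^{-1/4}l^{-3/4}\right).
\]
\item[(iii)] Fix $D>0$, and draw $n\leq m_0^D$ points independently and uniformly from the unit sphere. With probability tending to $1$ as $n\to\infty$, we have simultaneously for all $l\geq m_0$ that
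\[
\kappa_l^\star=\Theta_D\left(1+\frac{n}{m_0^{1/4}l^{3/4}}\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Given a schedule, write $\frac1lu_\Delta=\sum_j\mu_j\rho^j$ and $r=\lceil S\rceil$. We claim that the first three coefficients of each $F_k$ sum to $\Omega((1+S)^{-3})$, so that the same holds for $\mu_0+\mu_1+\mu_2$.

Let $\succeq$ denote coefficientwise comparison of power series, and let $k_0\in[1:l]$ be the largest index with $s_{k_0}\leq\frac14$. We have $\varrho_\delta\succeq(1-\delta)\rho$, $\varrho_\delta'\succeq1-\delta+\frac2\pi\delta\rho$ and $\prod_{i<k_0}(1-\Delta_i)\geq\frac34$. Hence
\[
\rho_k\prod_{i=k}^{k_0-1}p_i\succeq\frac34\rho\quad\text{for all }k\leq k_0,
\]
which proves the claim if $k_0=l$. Otherwise, \eqref{eq:origin} gives $\rho_k(0)\geq\frac1{20}$ for $k>k_0$. For these $k$, Proposition~\ref{prop:rounding} applied to $(\Delta_k,\cdots,\Delta_{l-1})$ shows that $\prod_{i\geq k}p_i(0)\geq P_r(\frac1{20})$. We conclude that $F_k(0)\geq\frac1{20}P_r(\frac1{20})$ for $k>k_0$ and
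\[
F_k\succeq\frac34\rho\left(1-\Delta_{k_0}+\frac{3}{2\pi}\Delta_{k_0}\rho\right)P_r\left(\frac1{20}\right)\quad\text{for }k\leq k_0.
\]
The claim follows from Proposition~\ref{prop:decay}.

Since $R$ has trace $n$ and rank at most $m_0$, we have $\lambda_1(R)\geq n/m_0$ and $\lambda_1(R^{\odot2})\geq\frac1n\sum_{i_1,i_2}R_{i_1,i_2}^2\geq n/m_0$. Also, $\lambda_1(\ones)=n$, and $\mu_0\geq\Omega(S/l)$ by \eqref{eq:crude}. All terms of $\sum_j\mu_jR^{\odot j}$ are positive semidefinite, so at every depth
\begin{equation}\label{eq:universal}
\kappa(U_\Delta)\geq\frac{\lambda_1(U_\Delta)}{l}\geq\Omega\left(\frac{nS}{l}+\frac{n}{m_0(1+S)^3}\right).
\end{equation}
If $S\geq(l/m_0)^{1/4}$, the first term gives the desired bound. Otherwise $1+S\leq2(l/m_0)^{1/4}$, and the second term does.

(ii) By evenness, \eqref{eq:step} and Proposition~\ref{prop:decay}, $0\leq u_{\Delta^{(r)}}(\rho)\leq O(l\rho^2r^{-3})+r$ for $|\rho|\leq\frac12$. Bounding the norm by the largest row sum, we get
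\[
\Vert U_{\Delta^{(r)}}-l\Id_n\Vert\leq O\left(\frac{Bnl}{m_0r^3}+nr\right)\leq O\left(Bn(l/m_0)^{1/4}\right).
\]
The difference $\lambda_1-\lambda_n$ is at most twice this, while $\lambda_n\geq\Omega(lJ^{-1/2})$ by Proposition~\ref{prop:smallest}.

(iii) Conditionally on $x_{i_1}$, the variables $m_0R_{i_1,i_2}^2$ for $i_2\neq i_1$ are independent. Their moments are at most those of a squared standard Gaussian, so $\E\exp(\frac14m_0R_{i_1,i_2}^2)\leq\sqrt2$. By Markov's inequality and a union bound, the row sum condition in (ii) fails for $B=8$ with probability at most $n2^{n/2}e^{-2n}$. Likewise, some cosine exceeds $m_0^{-1/4}$ in absolute value with probability at most $\sqrt2n^2\exp(-\frac14\sqrt{m_0})$. Both probabilities tend to $0$. Outside these events, for $m_0\geq16$ the hypotheses of (ii) hold with $J\leq4D+5$, and the claim follows from (i) and (ii).
\end{proof}

\begin{remark}[The depth required for bounded conditioning]~\\
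By \eqref{eq:universal}, an MLP with the ReLU or the absolute value in every layer has condition number $\Omega(n)$ on every dataset and at every depth. If $l<m_0$, then every schedule has condition number $\Omega(n/m_0)$. When $n/m_0\to\infty$, a bounded condition number therefore requires $l\geq m_0$, and then depth at least of order $n^{4/3}m_0^{-1/3}$ by Theorem~\ref{thm:joint}(i). For the random data in (iii), this depth suffices, and only $\Theta((n/m_0)^{1/3})$ of the layers need to be nonlinear.
\end{remark}

\begin{remark}[The role of the linear layers]~\\
The kernel $u_{\Delta^{(r)}}$ is also the NTK of an absolute value MLP with $r+1$ layers whose first layer has its learning rate multiplied by $l-r$. The linear layers thus change the optimization without changing the function class, an effect studied for linear networks by \citet{Aroraetal2018}. Our lower bounds show that no more elaborate use of the activations improves the rate. The optimal order agrees qualitatively with the observation of \citet{Heetal2015} that learned leaky ReLUs tend to be more nonlinear in later layers, although we do not claim to explain that observation.
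\end{remark}

\begin{remark}[Assumptions on the data]~\\
Cosines are nonnegative whenever the data have nonnegative coordinates, as raw images do. This can also be arranged by replacing each $x_i$ with $2^{-1/2}[x_i,1]$. For inputs that are not unit vectors, homogeneity multiplies $U_\Delta$ on both sides by the diagonal matrix of their norms. This changes the condition number by a factor of at most $\max_i\Vert x_i\Vert^2/\min_i\Vert x_i\Vert^2$.
\end{remark}

\section{Limitations and Future Directions}\label{limitations}

Theorem~\ref{thm:rate} gives the exact constant and the shape of the minimizers for the largest eigenvalue, but it determines the constant for the condition number only up to a factor of $2$. Both statements require nonnegative cosines, as does Proposition~\ref{prop:rounding}. We also do not know whether the factor $\sqrt{\min\{m_0,\log n\}}$ in Theorem~\ref{thm:finite} can be removed. Our results concern infinitely wide MLPs, and it would be useful to extend the concentration bounds of \citet{Terjeketal2025b} to schedules, since random linear layers add fluctuations at finite width. Finally, conditioning measures how quickly arbitrary targets can be fitted and does not address generalization. The schedule that minimizes test error may be different, and the cubic law provides a starting point for finding it.

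\end{document}
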